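\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal rates of density recovery for the Christoffel function on algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ have density $f$ with respect to a reference measure $\lambda$. Pauwels, Putinar and Lasserre proved that the normalized Christoffel function of $\mu$, of degree $d$, converges to $f$ if that of $\lambda$ is asymptotically constant. For Lipschitz densities on the sphere they obtained the rate $O(d^{-1/2+\epsilon})$. We determine the optimal rate for the quotient of the two Christoffel functions, for every modulus of continuity and on every compact nonsingular irreducible real algebraic set, with no asymptotic hypothesis on $\lambda$. It is $\log d/d$ for Lipschitz densities. For $0<s<1$ the error is $O(d^{-s})$ if and only if $f$ is $s$-H\"older, and on a connected set it is $o(1/d)$ only if $f$ is constant. On the sphere we also compute the second term of the asymptotic expansion.
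\end{abstract}

\section{Introduction}

\subsection*{Density recovery from moments}
Angles, directions and rotations are data which lie on algebraic sets. The Christoffel function $\Lambda_{\mu,d}$ of their distribution $\mu$ is computed from the moments of order at most $2d$, and it gives a density estimate which is defined in the same way on all such sets. In one variable its relation with the density is classical \cite{nevai}. In several variables, Kro\'o and Lubinsky \cite{kl} proved that a quotient of Christoffel functions converges to the relative density, under a hypothesis of stability with respect to the degree.

Pauwels, Putinar and Lasserre \cite{ppl} adapted this to singular measures. They assume that $N(d)\Lambda_{\lambda,d}\to1$ uniformly on the support of a reference measure $\lambda$, for some polynomial $N$. They conclude that $N(d)\Lambda_{f\lambda,d}\to f$ uniformly for every continuous $f>0$. On the sphere they bound the error by $O(d^{-1/2+\epsilon})$ for Lipschitz $f$, and they ask for a better rate. Bentancur, Henrion and Velasco \cite{bhv} improved on this rate for a different estimator, a mollified kernel.

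\subsection*{Christoffel-Darboux kernel on algebraic sets}
On a general compact nonsingular real algebraic set of dimension $n$, no formula for the kernel is available. Berman and Ortega-Cerd\`a \cite{boc} proved that its diagonal has order $d^n$. They also showed that it concentrates near the diagonal in an averaged sense, and Finski \cite{finski} extended this to very general measures. Huang \cite{huang} recently found the local limit of the kernel on symmetric convex bodies. These results do not give a rate of density recovery at a prescribed point.

\subsection*{Results}
(i) Our main result, Theorem \ref{th:main}, concerns the quotient $\Lambda_{f\lambda,d}/\Lambda_{\lambda,d}$ on an arbitrary compact nonsingular irreducible real algebraic set. On spheres, their products and ellipsoids, this quotient is exactly the estimator of \cite{ppl}. If $f$ has modulus of continuity $\omega$, the uniform error is at most a constant times
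\[
\frac1d\int_{1/d}^1\frac{\omega(t)}{t^2}\,dt .
\]
This order is attained on every such set, at every point and for every $\omega$. We also prove a converse and a saturation theorem. The proof rests on a two-sided estimate for the mass of the kernel away from a given point (Theorem \ref{th:kernel}). That estimate comes from a monotonicity property of the Siciak extremal function.

(ii) Under the hypothesis of \cite{ppl}, on an arbitrary compact set, we make the convergence theorem of that paper quantitative (Theorem \ref{th:reference}). On the sphere we show that $\log(N(d)\Lambda_{f\lambda,d})$ is a linear mean of $\log f$ up to $o(1/d)$, and we compute the term of order $1/d$ (Theorem \ref{th:sphere}). This is a pointwise counterpart of the strong Szeg\H{o} theorems for determinants of Okikiolu \cite{okikiolu} and Guillemin and Okikiolu \cite{go}.

\subsection*{Organisation of the paper}
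Section \ref{sec:basic} fixes notation and collects elementary inequalities. The main theorem is stated in Section \ref{sec:algebraic}, and the results on special reference measures in Section \ref{sec:reference}. Section \ref{sec:sample} gives a consequence for finite samples, and Section \ref{sec:discussion} describes what remains open. The proofs occupy Section \ref{sec:proofs}, except for two technical lemmas, which are proved in the Appendix.

\section{Comparison of Christoffel functions}
\label{sec:basic}

\subsection{Notations and definitions}
Let $\lambda$ be a Borel probability measure with compact support $Z\subset\RR^p$. A dilation only changes constants, so we assume $\operatorname{diam}Z\le1$, except when we discuss the unit sphere. We write $\PP_d$ for the restrictions to $Z$ of polynomials of degree at most $d$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(\lambda)$.

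Throughout, $f$ is continuous and positive on $Z$, and $\mu=f\lambda$. The reproducing kernel of $\PP_d$ in $L^2(\mu)$ is $\kappa_{\mu,d}$, and the Christoffel function is
\[
\Lambda_{\mu,d}(x)=\frac1{\kappa_{\mu,d}(x,x)}=\min\Big\{\int|Q|^2d\mu:\ Q\in\PP_d,\ Q(x)=1\Big\},\qquad x\in Z.
\]
Allowing complex coefficients does not change the minimum. We study
\[
f_d=\frac{\Lambda_{\mu,d}}{\Lambda_{\lambda,d}},\qquad E_d(f)=\sup_Z|f_d-f| .
\]
Both are homogeneous in $f$, so we do not normalize the mass of $\mu$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We say that $f$ has modulus $\omega$ if $|f(x)-f(y)|\le\omega(|x-y|)$ on $Z$. Every continuous function has one. For $d\ge2$ put
\[
\Omega(d)=\frac1d\int_{1/d}^1\frac{\omega(t)}{t^2}\,dt .
\]
Then $\Omega(d)\to0$. Since $\omega$ increases and $\omega(t)/t$ decreases,
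\begin{equation}\label{eq:Omega}
\Omega(d)\ge\tfrac12\,\omega(1/d),\qquad \Omega(d)\ge\omega(1)\frac{\log d}{d}.
\end{equation}
For $\omega(t)=t$ we have $\Omega(d)=\log d/d$. For $\omega(t)=t^s$ with $0<s<1$, the order of $\Omega(d)$ is $d^{-s}$.

When $x\in Z$ and $d$ are given, we abbreviate $\Lambda_j=\Lambda_{\lambda,j}(x)$ and $K=\kappa_{\lambda,d}(x,\cdot)$. The minimizer for $\Lambda_d$ is $P=\Lambda_dK$. Define
\[
d\nu=\frac{P^2\,d\lambda}{\Lambda_d},\qquad
\bar\nu(r)=\nu\{y:|y-x|>r\},\qquad
w(k)=1-\frac{\Lambda_{d+\lfloor k\rfloor}}{\Lambda_d}\quad(k\ge0).
\]
Thus $\nu$ is a probability measure and $w$ is nondecreasing with values in $[0,1]$. We write $\nu_d$ and $w_d$ when the degree varies. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Localization of the kernel}
Besides its definition, the Christoffel function has the dual description
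\begin{equation}\label{eq:dual}
\kappa_{\mu,d}(x,x)=\min\Big\{\int\frac{(K+h)^2}{f}\,d\lambda:\ h\in L^2(\lambda),\ h\perp\PP_d\Big\}.
\end{equation}
Indeed $Q(x)=\langle Q,K+h\rangle$ for $Q\in\PP_d$, so the Cauchy--Schwarz inequality gives ``$\le$''. Equality holds for $K+h=f\kappa_{\mu,d}(x,\cdot)$.

Part (a) of the next lemma is Nevai's comparison inequality \cite[Section 6.2]{nevai}; see \cite{xu} for its use in several variables.

\begin{lemma}\label{lem:basic}
Let $x\in Z$ and $d\ge2$.
\begin{itemize}
\item[(a)] $\big(\int f^{-1}d\nu\big)^{-1}\le f_d(x)\le\int f\,d\nu$. Consequently
\[
|f_d(x)-f(x)|\le\frac{\max f}{\min f}\int|f-f(x)|\,d\nu .
\]
\item[(b)] $\bar\nu(r)\le\frac43w(6/r)$ for $r>0$.
\item[(c)] If $S\in\PP_{d+k}$ and $S(x)=0$, then $\langle P,S\rangle^2\le w(k)\Lambda_d\|S\|^2$.
\item[(d)] If $w(k)\le ak/d+\epsilon$ for all $k\geq 0$, then for every modulus $\omega$
\[
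\int\omega(|y-x|)\,d\nu(y)\le(2+8a)\,\Omega(d)+\tfrac43\epsilon\,\omega(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), test $\Lambda_{\mu,d}(x)$ with $P$, and take $h=0$ in \eqref{eq:dual}.

For (b) we may assume $r<1$. The Chebyshev needle polynomial of \cite{kl,ppl} is a polynomial $Q$ of degree $2j$ with $Q(x)=1$, $|Q|\le1$ on $Z$, and $|Q(y)|\le2^{1-rj}$ for $y\in Z$, $|y-x|>r$. Take $j=\lceil2/r\rceil$, so that $2j\le6/r$. Then $\Lambda_{d+2j}\le\|QP\|^2\le\Lambda_d(1-\frac34\bar\nu(r))$.

For (c), minimize the right side of $\Lambda_{d+k}\le\|P+tS\|^2$ over $t\in\RR$.

The integral in (d) is at most $\omega(1/d)+\int_{1/d}^1\bar\nu(r)\omega'(r)\,dr$. Use (b), the inequality $\omega'(r)\le\omega(r)/r$ and \eqref{eq:Omega}.
\end{proof}

\section{The nonsingular algebraic case}
\label{sec:algebraic}

\subsection{Main assumption and examples}
\begin{assumption}\label{ass:alg}
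$Z$ is a compact, irreducible, nonsingular real algebraic set of dimension $n\ge1$, and $\lambda$ has a positive Lipschitz density with respect to the area measure of $Z$.
\end{assumption}

No symmetry is required. Besides spheres and their products, the assumption covers the torus of revolution and the ``TV screen'' surface drawn in \cite{ppl}, with their area measures. The function $\Lambda_{\lambda,d}$ is computed from the moments of $\lambda$ and does not depend on the data.

\subsection{Main result}
\begin{theorem}\label{th:main}
Under Assumption \ref{ass:alg} the following hold, with $c,C$ depending only on $Z$ and $\lambda$.
\begin{itemize}
\item[(i)] If $f$ has modulus $\omega$, then $E_d(f)\le C\,\dfrac{\max f}{\min f}\,\Omega(d)$ for all $d\ge2$.
\item[(ii)] For every modulus $\omega$ and every $x\in Z$, the function $f(y)=2\omega(1)-\omega(|y-x|)$ has modulus $\omega$, and $f(x)-f_d(x)\ge c\,\Omega(d)$ for all $d\ge C$.
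\item[(iii)] For $0<s<1$, one has $E_d(f)=O(d^{-s})$ if and only if $f$ is $s$-H\"older.
\item[(iv)] If $Z$ is connected and $E_d(f)=o(1/d)$, then $f$ is constant.
\item[(v)] If $f\in C^2(Z)$, there is $C_f$ such that, for all $x\in Z$, $d\ge2$ and integers $k\in[\log d,d]$,
\[
\frac1k\sum_{j=d}^{d+k-1}|f_j(x)-f(x)|\le\frac{C_f}d .
\]
\end{itemize}
\end{theorem}

The theorem is proved in Section \ref{sec:proofMain}. It depends on the following estimates for the reference kernel, proved in Sections \ref{sec:proofV} and \ref{sec:proofKernel}.

\begin{theorem}\label{th:kernel}
Under Assumption \ref{ass:alg}, for all $x\in Z$, $d\ge2$ and $k\ge0$,
\begin{equation}\label{eq:window}
w(k)\le C\,\frac{k+\log d}{d}.
\end{equation}
Moreover, for $d\ge C$ and $0<r\le c/\log d$,
\begin{equation}\label{eq:tail}
c\min\Big(1,\frac1{dr}\Big)\le\bar\nu(r)\le C\min\Big(1,\frac1{dr}\Big).
\end{equation}
\end{theorem}

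Inequality \eqref{eq:window} is a quantitative form of the stability which is assumed in \cite{kl}.

\section{Reference measures with asymptotically constant Christoffel function}
\label{sec:reference}

\subsection{General compact sets}
The hypothesis of the next theorem is that of \cite{ppl}. The set $Z$ need not be smooth or algebraic.

\begin{theorem}\label{th:reference}
Suppose that, for some polynomial $N$,
\[
\delta_d:=\sup_{j\ge d}\,\sup_Z|N(j)\Lambda_{\lambda,j}-1|\longrightarrow0 .
\]
If $f$ has modulus $\omega$, then $\sup_Z|N(d)\Lambda_{\mu,d}-f|=O(\Omega(d)+\delta_d)$.
\end{theorem}

Suppose that $Z$ is an orbit of a compact group of affine maps and $\lambda$ is invariant. Then $\kappa_{\lambda,d}(x,x)$ is constant, hence equal to $\dim\PP_d$, which is a polynomial in $d$ for large $d$. So $\delta_d=0$ for large $d$. This covers products of spheres, ellipsoids, rotation groups and Stiefel manifolds.

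\subsection{Second order asymptotics on the sphere}
Let $Z=\mathbb S^n\subset\RR^{n+1}$ with $n\ge1$, let $\lambda$ be uniform and let $N(d)=\dim\PP_d$. Denote by $M_tg(x)$ the mean of $g$ over the points at geodesic distance $t$ from $x$.

\begin{theorem}\label{th:sphere}
If $f$ is $s$-H\"older for some $s>1/2$, then, uniformly in $x\in\mathbb S^n$,
\begin{equation}\label{eq:linear}
\log\big(N(d)\Lambda_{\mu,d}(x)\big)=\frac1{N(d)}\int\kappa_{\lambda,d}(x,y)^2\log f(y)\,d\lambda(y)+o(1/d).
\end{equation}
If $f\in C^{1,\alpha}$ for some $\alpha\in(0,1]$, then, uniformly in $x$,
\begin{equation}\label{eq:second}
N(d)\Lambda_{\mu,d}(x)=f(x)\left(1+\frac{n}{4\pi d}\int_0^\pi\frac{M_t\log f(x)-\log f(x)}{\sin^2(t/2)}\,dt\right)+o(1/d).
\end{equation}
\end{theorem}

If $f$ is not constant, the integral in \eqref{eq:second} is negative at a maximum point of $f$, so the error has exact order $1/d$. The proofs of Theorems \ref{th:reference} and \ref{th:sphere} are in Sections \ref{sec:proofReference} and \ref{sec:proofSphere}.

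\section{Finite sample approximation}
\label{sec:sample}
Let $\mu$ be a probability measure, and let $\mu_M$ be the empirical measure of $M$ independent samples from $\mu$. Its Christoffel function is defined by the same minimum as before.

\begin{corollary}\label{cor:sample}
Under Assumption \ref{ass:alg}, let $f$ be $s$-H\"older with $0<s<1$, and take $d=\lceil(M/\log M)^{1/(2s+n)}\rceil$. Then, almost surely,
\[
\sup_Z\Big|\frac{\Lambda_{\mu_M,d}}{\Lambda_{\lambda,d}}-f\Big|=O\Big(\Big(\frac{\log M}{M}\Big)^{s/(2s+n)}\Big).
\]
\end{corollary}

This is the classical minimax rate for uniform estimation of an $s$-H\"older density in dimension $n$. The exponent does not involve the ambient dimension $p$.

\section{Discussion: smooth densities and normalization}
\label{sec:discussion}
For $f\in C^2$ on a general algebraic set, Theorem \ref{th:main} gives the error $O(\log d/d)$ at every degree, and $O(1/d)$ on average over $\log d$ consecutive degrees. We do not know whether $O(1/d)$ holds at every degree. It would follow if the term $\log d$ could be removed from \eqref{eq:window}.

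In the absence of symmetry we normalize by $\Lambda_{\lambda,d}$. We make no claim about the convergence of $d^n\Lambda_{\lambda,d}$ itself, a question raised in \cite{boc}. Sets with boundary or singular points are covered only through Theorem \ref{th:reference}.

\section{Proofs}
\label{sec:proofs}
Assumption \ref{ass:alg} is in force in Sections \ref{sec:proofV}--\ref{sec:proofMain}.

\subsection{The extremal function}
\label{sec:proofV}
Let $X\subset\CC^p$ be the complex Zariski closure of $Z$. It is irreducible of dimension $n$, and $Z=X\cap\RR^p$ lies in its regular part $X_{\rm reg}$. For $x\in Z$, projection on the complexified tangent space gives holomorphic coordinates $\zeta=\xi+i\eta\in\CC^n$ centered at $x$, in which $Z=\{\eta=0\}$. By compactness, the radii of these charts and the bounds on their derivatives are uniform in $x$. The Siciak extremal function is
\[
V(z)=\sup\Big\{\frac1d\log|Q(z)|:\ d\ge1,\ \deg Q\le d,\ \sup_Z|Q|\le1\Big\},\qquad z\in X,
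\]
where $Q$ has complex coefficients. We abbreviate plurisubharmonic to psh. Recall that a psh function is \emph{maximal} if every psh function which lies below it on the boundary of a relatively compact open set also lies below it inside. We use three known facts.
\begin{itemize}
\item[(F1)] $cd^n\le\kappa_{\lambda,d}(x,x)\le Cd^n$ on $Z$ for $d\ge1$ \cite[Theorem 2]{boc}. By comparison the same holds for $\mu$, with constants depending on $f$.
\item[(F2)] The tangential gradient satisfies $\|\nabla Q\|_{L^q(Z)}\le Cd\,\|Q\|_{L^q(Z)}$ for $Q\in\PP_d$ and $q=2,\infty$. See \cite{blmt} and \cite[Theorem 9]{boc}.
\item[(F3)] Since $Z$ is not pluripolar in $X$, we have $V\le C+\log(1+|z|)$. The upper semicontinuous regularization $V^*$ is psh on $X_{\rm reg}$ and maximal on $X_{\rm reg}\setminus Z$ \cite{sadullaev,zeriahi}.
\end{itemize}
We also fix finitely many vector fields $A$ with real polynomial coefficients which are tangent to $X$ and span its tangent spaces near $Z$. They are obtained by Cramer's rule from real equations of $X$. Let $m\ge1$ be such that each of them raises degrees by at most $m$.

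The first estimate in \eqref{eq:Vbounds} below is in \cite[Proposition 7]{boc}. The purpose of the lemma is \eqref{eq:radial}, which holds for arbitrarily small $\epsilon$.

\begin{lemma}\label{lem:V}
There are $L\ge1$ and $r_1\in(0,1]$ such that, in each chart and for $|\zeta|\le r_1$, the function $V$ is $L$-Lipschitz and
\begin{gather}
|\eta|/L\le V\le L|\eta|,\qquad|\nabla_\xi V|\le L|\eta|\quad\text{a.e.},\label{eq:Vbounds}\\
V(e^{-\epsilon}\zeta)\le e^{-\epsilon/2}\,V(\zeta)\qquad\text{for all }\epsilon\ge0.\label{eq:radial}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of one of the fields $A$. Let $\deg Q\le d$ and $\sup_Z|Q|\le1$. By (F2) and the definition of $V$,
\[
|A^jQ(z)|\le e^{(d+jm)V(z)}\prod_{i=0}^{j-1}C(d+im).
\]
Sum the Taylor series of $t\mapsto Q(\Phi_tz)$, for $z$ near $Z$ and small complex $t$. Since $V$ is bounded near $Z$,
\[
|Q(\Phi_tz)|\le e^{dV(z)}\big(1-Cm|t|e^{mV(z)}\big)^{-d/m}\le e^{d(V(z)+C|t|)} .
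\]
Hence $V\circ\Phi_t\le V+C|t|$. The fields span the tangent spaces, so $V$ is Lipschitz near $Z$, and $V=V^*$ there. As $V=0$ on $Z$, we get $V\le L|\eta|$. Chebyshev polynomials in each ambient coordinate give $V(z)\ge c|\operatorname{Im}z|$ on bounded sets, so $V\ge|\eta|/L$.

Fix a small neighborhood $U$ of $Z$ in $X$. On $\partial U$ we have $V\ge c$, so $V\circ\Phi_t\le(1+C|t|)V$ there. For real $t$ both sides vanish on $Z$. By maximality the inequality holds on $U$ for small real $t$. Write $A=\sum a_j\partial/\partial\zeta_j$ in a chart and differentiate at $t=0$:
\[
|\operatorname{Re}a\cdot\nabla_\xi V+\operatorname{Im}a\cdot\nabla_\eta V|\le CV\quad\text{a.e.}
\]
Here $|\operatorname{Im}a|\le C|\eta|$, and the vectors $\operatorname{Re}a$ span $\RR^n$ uniformly near $\zeta=0$. This proves \eqref{eq:Vbounds}.

Let $\zeta_1=\xi_1+i\eta_1$ be a point of differentiability of $V$ close to $0$, with $r=|\eta_1|>0$. The function $v(\zeta)=V(\xi_1+r\zeta)/r$ satisfies the hypotheses of Lemma \ref{lem:euler} in the Appendix with $\varepsilon=Cr$. That lemma gives
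\[
|V(\zeta_1)-\eta_1\cdot\nabla_\eta V(\zeta_1)|\le C|\eta_1|^{3/2}.
\]
Therefore, if $r_1$ is small enough, almost everywhere in $|\zeta|\le r_1$,
\[
\xi\cdot\nabla_\xi V+\eta\cdot\nabla_\eta V\ge V-L|\xi||\eta|-C|\eta|^{3/2}\ge V/2 .
\]
Integration gives \eqref{eq:radial} on almost every ray, and continuity gives it on all rays.
\end{proof}

\subsection{Estimates for the reference kernel, proof of Theorem \ref{th:kernel}}
\label{sec:proofKernel}

\paragraph{Upper bounds.}
We lower the degree of an extremal polynomial by composing it with a small contraction towards $x$. The result is made global by a Gaussian factor and a $\bar\partial$ correction, as in \cite[Section 2.3]{boc}.

Let $C_0$ be a large constant. Since $w$ is nondecreasing and at most $1$, it suffices for \eqref{eq:window} to show that $w(k)\le Ck/d$ for integers $k$ with $C_0\log d\le k\le d/C_0$. Put
\[
D=d+k,\qquad\epsilon=8(L+1)k/D\le1 .
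\]
Let $Q=\Lambda_D\,\kappa_{\lambda,D}(x,\cdot)$ be the minimizer for $\Lambda_D$. By (F1) and the Cauchy--Schwarz inequality, $|Q|\le C$ on $Z$. Hence $|Q|\le Ce^{DV}$ on $X$.

Decrease $r_1$ so that Lemma \ref{lem:dbar} in the Appendix applies to functions supported in $|\zeta|<r_1$. Choose a smooth $\chi$ with values in $[0,1]$, supported in that ball and equal to $1$ for $|\zeta|\le r_1/2$. In the chart centered at $x$ define
\[
u(\zeta)=\chi(\zeta)\,Q(e^{-\epsilon}\zeta)\exp\Big(-k\sum_j\zeta_j^2\Big).
\]
We have $e^{-\epsilon/2}\le1-\epsilon/4$ and $-\operatorname{Re}\sum\zeta_j^2=2|\eta|^2-|\zeta|^2\le2LV-|\zeta|^2$. Also $D(1-\epsilon/4)+2Lk=d-k$. So \eqref{eq:radial} gives
\[
|\bar\partial u|\le C\exp\big((d-k)V-kr_1^2/4\big).
\]
Apply Lemma \ref{lem:dbar} with $\tau=d-k$. If $C_0$ is large, it gives a polynomial $\tilde Q$ of degree at most $d-k+C\le d$ with
\[
\sup_Z|\tilde Q-u|\le Cd^ne^{-kr_1^2/4}\le d^{-n-1}.
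\]
Let $g$ be the density of $\lambda$ in the chart. It is Lipschitz and bounded below, so
\[
\|u\|^2\le e^{n\epsilon}\int_{|\xi|<e^{-\epsilon}r_1}Q(\xi)^2g(e^\epsilon\xi)\,d\xi\le(1+C\epsilon)\Lambda_D .
\]
Finally $u(x)=1$ and $\Lambda_D\ge cd^{-n}$. Hence
\[
\Lambda_d\le\|\tilde Q\|^2/|\tilde Q(x)|^2\le(1+Ck/d)\Lambda_D,
\]
which proves \eqref{eq:window}. The upper bound in \eqref{eq:tail} follows from Lemma \ref{lem:basic}(b), for all $r\le1/\log d$. Lemma \ref{lem:basic}(d) and \eqref{eq:Omega} also give, for every modulus,
\begin{equation}\label{eq:moment}
\int\omega(|y-x|)\,d\nu(y)\le C\,\Omega(d).
\end{equation}

\paragraph{Lower bound.}
For $b\in\PP_2$ with $|b|\le1/2$ on $Z$ and for odd $k\geq 1$, put
\[
b_k=\frac{\sin(k\arcsin b)}k\in\PP_{2k},\qquad\text{so that}\quad|b_k|\le\min(|b|,1/k).
\]

\begin{lemma}\label{lem:lower}
For each $\beta>0$ there is $c>0$ with the following property. If $b(x)=0$, $|\nabla b(x)|\ge\beta$, $d\ge1/c$ and $k\le cd$ is odd, then
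\[
d^2\,w(2k+m)\int b_k^2\,d\nu\ge c .
\]
\end{lemma}

\begin{proof}
Choose one of the fields $A$ with $|Ab(x)|\ge c\beta$. The polynomial $S=b_k\,AP$ belongs to $\PP_{d+2k+m}$ and vanishes at $x$. The divergence $\operatorname{div}A$ with respect to $\lambda$ is bounded, and integration by parts on $Z$ gives
\[
2\langle P,S\rangle=\int b_k\,A(P^2)\,d\lambda=-\Lambda_d\int(Ab_k+b_k\operatorname{div}A)\,d\nu .
\]
The $C^2$ norm of $b$ is bounded because $\PP_2$ is finite dimensional, and $Ab_k=\cos(k\arcsin b)(1-b^2)^{-1/2}Ab$. So the last integrand differs from $Ab(x)$ by at most $C\min(k|y-x|,1)$. By \eqref{eq:moment}, the integral of this difference is at most $C\frac kd(1+\log\frac dk)$. Hence $|\langle P,S\rangle|\ge c\beta\Lambda_d$ when $k/d$ is small.

On the other hand, by (F2),
\[
\|S\|\le\|A(b_kP)\|+\|P\,Ab_k\|\le Cd\,\|b_kP\|+C\|P\| .
\]
Lemma \ref{lem:basic}(c) now gives $c\beta^2\le w(2k+m)\big(d^2\int b_k^2d\nu+1\big)$. By \eqref{eq:window}, $w(2k+m)$ is less than half of the left side when $k/d$ and $1/d$ are small. The lemma follows.
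\end{proof}

Take $b(y)=e\cdot(y-x)/2$, where $e$ is a unit tangent vector at $x$. For large $d$ and odd $k\in[\log d,cd]$, Lemma \ref{lem:lower} and \eqref{eq:window} give the first inequality in
\[
\frac c{kd}\le\int\min(|y-x|,1/k)^2d\nu=\int_0^{1/k}2t\,\bar\nu(t)\,dt\le\frac{C\theta}{kd}+\frac{\bar\nu(\theta/k)}{k^2},\qquad0<\theta<1 .
\]
The last inequality uses the upper bound in \eqref{eq:tail} on $(0,\theta/k)$. Fix $\theta$ small enough. Then $\bar\nu(\theta/k)\ge ck/d$. Given $r\in[C/d,c/\log d]$, take for $k$ the largest odd integer not exceeding $\theta/r$. This yields $\bar\nu(r)\ge c/(dr)$. For $r<C/d$, use the monotonicity of $\bar\nu$. Theorem \ref{th:kernel} is proved.\qed

\subsection{Optimal rates, proof of Theorem \ref{th:main}}
\label{sec:proofMain}

\paragraph{(i)} Combine Lemma \ref{lem:basic}(a) and \eqref{eq:moment}.

\paragraph{(ii)} The function $f$ has modulus $\omega$ because $\omega$ is subadditive. By Lemma \ref{lem:basic}(a), \eqref{eq:tail} and an integration by parts, for large $d$,
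\[
f(x)-f_d(x)\ge\int_0^1\bar\nu(r)\omega'(r)\,dr
\ge c\int_0^{1/\sqrt d}\min\Big(1,\frac1{dr}\Big)\omega'(r)\,dr
\ge\frac cd\int_{1/d}^{1/\sqrt d}\frac{\omega(r)}{r^2}\,dr .
\]
The intervals $[1/d,1/\sqrt d]$ and $[1/\sqrt d,1]$ have the same measure for $dr/r$, and $\omega(r)/r$ decreases. So the last expression is at least $c\,\Omega(d)/2$.

\paragraph{(iii)} One implication is (i). For the other we follow Bernstein's classical argument. We have $f_{2d}-f_d=G/H$, where $G\in\PP_{6d}$ and $H(x)=\kappa_{\mu,d}(x,x)\kappa_{\mu,2d}(x,x)$ also belongs to $\PP_{6d}$. By (F1), $\max H\le C\min H$. Applying (F2) to $G$ and $H$ gives
\[
\sup_Z|\nabla(f_{2d}-f_d)|\le Cd\,\sup_Z|f_{2d}-f_d|\le Cd^{1-s},
\]
with constants depending on $f$. Since $f=f_1+\sum_{j\ge0}(f_{2^{j+1}}-f_{2^j})$ and $f_1$ is smooth,
\[
|f(x)-f(y)|\le C\sum_{j\ge0}2^{-js}\min(1,2^j|x-y|)\le C|x-y|^s .
\]

\paragraph{(iv)} Suppose that $E_d(f)=o(1/d)$ and that $F=\{f=\max f\}$ is not all of $Z$. By connectedness there are points $a\in Z\setminus F$ arbitrarily close to $F$. Choose such a point, let $x\in F$ be nearest to $a$, and put
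\[
b(y)=\tfrac12\big(|y-a|^2-|x-a|^2\big).
\]
Then $|b|\le1/2$, $b(x)=0$ and $b\ge0$ on $F$. A sufficiently short chord of $Z$ is not normal to $Z$, so we may assume $\nabla b(x)\ne0$.

By (F1), $j^{n+1}\Lambda_j\to\infty$. Hence there are infinitely many $d$ such that $j^{n+1}\Lambda_j\ge d^{n+1}\Lambda_d$ for all $j\ge d$. We use only these degrees. They satisfy
\begin{equation}\label{eq:good}
w(k)\le(n+1)k/d\quad(k\ge0),\qquad\bar\nu(r)\le C/(dr)\quad(r>0).
\end{equation}
Along a subsequence, the measures $d\cdot\nu_d$ converge vaguely on $Z\setminus\{x\}$ to a measure $\varrho$. By \eqref{eq:good}, $d\int_{|y-x|\le r}|y-x|^2d\nu_d\le Cr$. So the convergence extends to all continuous test functions which are $O(|y-x|^2)$. Lemma \ref{lem:basic}(a) gives
\[
0\le d\int(f(x)-f)\,d\nu_d\le d\,E_d(f)\to0,
\]
so $\varrho$ is carried by $F$.

Let $k$ be odd. The constants below do not depend on $k$. By \eqref{eq:good}, $\int b_k^2d\nu_d\le C/(kd)$. Lemma \ref{lem:basic}(c) with $S=b_kP$ then gives
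\[
\Big(\int b_k\,d\nu_d\Big)^2\le w(2k)\int b_k^2\,d\nu_d\le\frac C{d^2}.
\]
This includes $b_1=b$. For fixed $k$ we have $b-b_k=O(|y-x|^3)$, so in the limit $\int(b-b_k)\,d\varrho\le C$. On $F$, the functions $b-b_k$ are nonnegative and tend to $b$ as $k\to\infty$. By Fatou's lemma, $\int b\,d\varrho<\infty$. Since $kb_k^2\le\min(b,1/k)$ on $F$, dominated convergence gives $k\int b_k^2d\varrho\to0$.

However, Lemma \ref{lem:lower} and \eqref{eq:good} give $k\int b_k^2d\varrho\ge c$ for every odd $k$. This is a contradiction.

\paragraph{(v)} Apply Lemma \ref{lem:basic}(c) with $S=|y-x|^2P$, and use $|y-x|\le1$. This gives $\int|y-x|^2d\nu\le w(2)$. With $S=(y_i-x_i)P$ it then gives $|\int(y_i-x_i)\,d\nu|\le w(2)$. Extend $f$ and $1/f$ to $C^2$ functions on $\RR^p$ and expand them at $x$. By Lemma \ref{lem:basic}(a),
\[
|f_j(x)-f(x)|\le C_f\,w_j(2)\le C_f\log(\Lambda_j/\Lambda_{j+2}).
\]
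The sum of the logarithms over $d\le j<d+k$ is at most $2\log(\Lambda_d/\Lambda_{d+k+1})$. The quotient is bounded by (F1), so this is at most $Cw_d(k+1)\le Ck/d$.\qed

\subsection{General compact sets, proof of Theorem \ref{th:reference}}
\label{sec:proofReference}
The polynomial $N$ is eventually positive, and $(\log N)'(t)=O(1/t)$. So for large $d$ and all integers $k\ge0$,
\[
w(k)\le1-\frac{1-\delta_d}{1+\delta_d}\,\frac{N(d)}{N(d+k)}\le2\delta_d+\frac{Ck}d .
\]
Lemma \ref{lem:basic}(a) and (d) give $E_d(f)=O(\Omega(d)+\delta_d)$. Finally $|N(d)\Lambda_{\mu,d}-f_d|\le\delta_d\max f$.\qed

\subsection{The sphere, proof of Theorem \ref{th:sphere}}
\label{sec:proofSphere}
Fix $x$. We may assume $1/2<s<1$ and $f(x)=1$. Put $q=1/f$ and $n_d=N(d)-N(d-1)$, so that $n_d/N(d)\sim n/d$. Since $\Lambda_j=1/N(j)$, Lemma \ref{lem:basic}(b) gives $\bar\nu(r)\le C/(dr)$. Hence
\begin{equation}\label{eq:small}
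\frac1{n_d}\int_{|y-x|\le r}|y-x|^{2s}K^2\,d\lambda\le Cr^{2s-1}.
\end{equation}
Let $\Pi_d$ be the orthogonal projection of $L^2(\lambda)$ onto $\PP_d^\perp$, and let $T_d=\Pi_dq\Pi_d$ act on $\PP_d^\perp$. Minimizing the quadratic form in \eqref{eq:dual} gives
\begin{equation}\label{eq:schur}
\kappa_{\mu,d}(x,x)=\int qK^2d\lambda-\langle T_d^{-1}e_d,e_d\rangle,\qquad e_d=\Pi_d\big((q-1)K\big).
\end{equation}
We compute the limit of the last term by transferring it to the great circles through $x$.

\paragraph{Transfer to great circles.}
Let $\Sigma$ be the unit tangent sphere at $x$, with uniform probability measure $dv$, and put $\gamma(v,t)=x\cos t+v\sin t$. For $0<t<\pi$ these are polar coordinates, in which $d\lambda=J(t)\,dv\,dt/2\pi$ with $J(t)=c_n\sin^{n-1}t$. Let $\mathcal H=L^2(\Sigma\times(-\pi,\pi),dv\,dt/2\pi)$, and let $\Pi$ be the projection of $\mathcal H$ onto the Fourier modes $e^{ikt}$ with $k\ge1$. Define $U_d\colon\mathcal H\to L^2(\lambda)$ by
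\[
(U_dF)(\gamma(v,t))=\frac{F(v,t)e^{i\theta_d(t)}+F(-v,-t)e^{-i\theta_d(t)}}{\sqrt{J(t)}},\qquad
\theta_d(t)=\Big(d+\frac{n-1}2\Big)t-\frac{(n-1)\pi}4,
\]
for $0<t<\pi$. Then $\|U_d\|\le\sqrt2$. By the Riemann--Lebesgue lemma, $\langle U_dF,U_dG\rangle\to\langle F,G\rangle$.

Write $F_d\simeq F$ if $\|F_d-U_dF\|\to0$. We claim that $F_d\simeq F$ implies
\begin{equation}\label{eq:transfer}
\varphi F_d\simeq(\varphi\circ\gamma)F\quad\text{for bounded }\varphi,\qquad\text{and}\qquad\Pi_dF_d\simeq\Pi F .
\end{equation}
The first relation holds because $\gamma(-v,-t)=\gamma(v,t)$. For the second it suffices, by density, to treat $F=Y(v)e^{ikt}$, where $Y$ is a spherical harmonic of degree $l$ on $\Sigma$. For $n=1$ this means $l=0$ or $l=1$, with $Y$ even or odd. Then
\[
U_dF=2i^lJ^{-1/2}\,Y(v)\cos(\theta_{d+k}-l\pi/2).
\]
Put $a=l+n/2-1$, and let $p_j$ be the orthonormal polynomials for the weight $(1-u^2)^a$ on $[-1,1]$. Darboux's formula \cite[Theorem 8.21.8]{szego} states that
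\[
(\sin t)^{a+1/2}\,p_{j-l}(\cos t)=\sqrt{2/\pi}\,\cos(\theta_j(t)-l\pi/2)+o(1)
\]
locally uniformly on $(0,\pi)$. It also holds in $L^2(0,\pi)$, because the left side has norm $1$, while the main term is bounded and its norm tends to $1$. Now $Y(v)(\sin t)^lp_{j-l}(\cos t)$ is a spherical harmonic of degree $j$ on $\mathbb S^n$. So $U_dF$ is within $o(1)$ of a spherical harmonic of degree $d+k$. This proves \eqref{eq:transfer}.

\paragraph{Transfer of the kernel.}
Let $Y_j$ be the zonal harmonic of degree $j$ and norm $1$ with $Y_j(x)=\sqrt{n_j}$. The case $l=0$ above shows that $Y_d\simeq1$ and $Y_{d+1}\simeq e^{it}$. The Christoffel-Darboux formula in the variable $\cos t$ reads
\[
(1-\cos t)K=a_d\big(\sqrt{n_{d+1}}\,Y_d-\sqrt{n_d}\,Y_{d+1}\big),\qquad a_d\to1/2 .
\]
Put $\mathbf k(t)=(1-e^{-it})^{-1}$, so that $(1-\cos t)\mathbf k=(1-e^{it})/2$. We obtain
\begin{equation}\label{eq:kernelLimit}
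\varphi K/\sqrt{n_d}\simeq(\varphi\circ\gamma)\,\mathbf k
\end{equation}
for $\varphi=1-\cos t$. By \eqref{eq:transfer} it then holds for every bounded $\varphi$ vanishing near $x$. By \eqref{eq:small} it extends to every $\varphi$ with $|\varphi(y)|\le C|y-x|^s$.

Let $\psi$ be real with $|\psi(y)|\le C|y-x|^{2s}$. Applying \eqref{eq:kernelLimit} to the square roots of its positive and negative parts gives
\begin{equation}\label{eq:nuLimit}
\frac{N(d)}{n_d}\int\psi\,d\nu\longrightarrow\iint(\psi\circ\gamma)|\mathbf k|^2\,\frac{dv\,dt}{2\pi}=\frac1{4\pi}\int_0^\pi\frac{M_t\psi(x)}{\sin^2(t/2)}\,dt .
\end{equation}
Let $T=\Pi(q\circ\gamma)\Pi$ act on the range of $\Pi$, and put $e=\Pi((q\circ\gamma-1)\mathbf k)$. By \eqref{eq:transfer} and \eqref{eq:kernelLimit}, $T_d^je_d/\sqrt{n_d}\simeq T^je$ for each $j\geq0$. The spectra of $T_d$ and $T$ lie in $[\min q,\max q]$, where $1/u$ is a uniform limit of polynomials in $u$. Therefore
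\begin{equation}\label{eq:edge}
\frac1{n_d}\langle T_d^{-1}e_d,e_d\rangle\longrightarrow\langle T^{-1}e,e\rangle .
\end{equation}

\paragraph{Computation on one circle.}
The operator $T$ acts separately for each $v$. Fix $v$, put $z=e^{it}$, and write $q$ for $q\circ\gamma(v,\cdot)$. Let $S$ be the outer function in the unit disc with $|S|^2=q$ on the circle. By Privalov's theorem, $\log S$ is $s$-H\"older on the closed disc. We normalize it by $\log S(1)=0$.

Multiplication by $S^{\pm1}$ preserves the range of $\Pi$, and multiplication by $\bar S^{\pm1}$ preserves its kernel. Hence $T^{-1}=S^{-1}\Pi\bar S^{-1}$, and
\[
\langle T^{-1}e,e\rangle=\big\|\Pi\big(\bar S^{-1}(q-1)\mathbf k\big)\big\|^2
=\big\|\Pi\big((S-1)\mathbf k+(1-\bar S^{-1})\mathbf k\big)\big\|^2=\|(S-1)\mathbf k\|^2 .
\]
For the last equality, note that $(S-1)\mathbf k=z(S-1)/(z-1)$ belongs to $zH^2$. The other term is the conjugate of $(1-S^{-1})/(1-z)\in H^2$, so $\Pi$ annihilates it.

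Put $G=\log S-S+1$. Then $G=O(|z-1|^{2s})$ in the disc, so $zG/(1-z)^2$ belongs to $H^1$ and vanishes at $0$. On the circle $|\mathbf k|^2=-z/(1-z)^2$, so $\int G|\mathbf k|^2dt=0$. Since $|S-1|^2=q-1-\log q+2\operatorname{Re}G$, we obtain
\begin{equation}\label{eq:RS}
\|(S-1)\mathbf k\|^2=\int(q-1-\log q)\,|\mathbf k|^2\,\frac{dt}{2\pi}.
\end{equation}
This identity is a case of the Richter--Sundberg formula for the local Dirichlet integral \cite{rs}.

\paragraph{Conclusion.}
Integrate \eqref{eq:RS} in $v$, and compare \eqref{eq:edge} with \eqref{eq:nuLimit} for $\psi=q-1-\log q$. Then \eqref{eq:schur} becomes
\[
\frac{\kappa_{\mu,d}(x,x)}{N(d)}=\int q\,d\nu-\int(q-1-\log q)\,d\nu+o(1/d)=1-\int\log f\,d\nu+o(1/d).
\]
The tail bound gives $\int\log f\,d\nu=O(d^{-s})$, whose square is $o(1/d)$. Taking logarithms proves \eqref{eq:linear} at $x$.

For uniformity, rotate each point to a fixed one. The resulting functions $q$ form a compact subset of $C^{s'}$ for $1/2<s'<s$. By \eqref{eq:small} with exponent $s'$, the quantities $n_d^{-1}\langle T_d^{-1}e_d,e_d\rangle$ and $d\int(q-1-\log q)\,d\nu$ are Lipschitz functions of $q$ on this set, uniformly in $d$. So they converge uniformly.

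Finally let $f\in C^{1,\alpha}$. The measure $\nu$ is invariant under rotations fixing $x$. We may therefore replace $\log f-\log f(x)$ in the integral by the radial function $\psi(t)=M_t\log f(x)-\log f(x)$, which is $O(t^{1+\alpha})$. Now \eqref{eq:nuLimit} and \eqref{eq:linear} give \eqref{eq:second}. As $x$ varies, the functions $\psi(t)/t^{1+\alpha/2}$ form a compact subset of $C[0,\pi]$. So \eqref{eq:small} again gives uniformity.\qed

\subsection{Finite samples, proof of Corollary \ref{cor:sample}}
Let $G$ be the moment matrix of $\mu_M$ in a $\mu$-orthonormal basis of $\PP_d$. It is an average of $M$ independent positive matrices of rank one and mean $I$. By (F1) their norms are at most $Cd^n$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} gives, for $0<t<1$,
\[
\mathbb P(\|G-I\|>t)\le2\dim\PP_d\,\exp(-cMt^2/d^n).
\]
When $\|G-I\|\le t$, the variational definition gives $|\Lambda_{\mu_M,d}/\Lambda_{\mu,d}-1|\le t$ on $Z$. Take $t=Bd^{-s}$ with $B$ large. The probabilities are then summable in $M$. The Borel--Cantelli lemma and Theorem \ref{th:main}(i) finish the proof.\qed

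\appendix
\section{Technical Lemmas}
The first lemma says that a maximal psh function which is comparable to $|\eta|$, and almost independent of $\xi$, almost satisfies Euler's identity. It is used in Lemma \ref{lem:V}.

\begin{lemma}\label{lem:euler}
Let $L\ge1$, $R=16L^2$ and $\varepsilon>0$. Let $v$ be psh and $L$-Lipschitz on the ball $|\zeta|<R+1$ of $\CC^n$, and maximal off $\RR^n$. Assume that $|\eta|/L\le v\le L|\eta|$ and that $v$ is $\varepsilon$-Lipschitz in $\xi$. If $v$ is differentiable at $\zeta_0=i\eta_0$, where $|\eta_0|=1$, then
\[
|v(\zeta_0)-\eta_0\cdot\nabla_\eta v(\zeta_0)|\le C_L\sqrt\varepsilon ,
\]
where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
Put $g=\nabla_\eta v(\zeta_0)$, $b=v(\zeta_0)-g\cdot\eta_0$ and $\phi=v-g\cdot\eta-b$. Then $\phi$ is psh, $2L$-Lipschitz, and $\varepsilon$-Lipschitz in $\xi$. Moreover
\[
\phi(\zeta_0)=0,\qquad\nabla_\eta\phi(\zeta_0)=0,\qquad\phi=-b\ \text{ on }\RR^n .
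\]
We shall find points arbitrarily close to $\RR^n$ at which $|\phi|\le C_L\sqrt\varepsilon$.

\emph{Step 1: a psh substitute for a local minimum.} Let $\rho>0$ be small, and put
\[
\underline\phi(\zeta)=\min\{\phi(\zeta+ih):\ h\in\RR^n,\ |h|\le\rho\}.
\]
For $|\zeta|<R+\frac12$ and $u\in\CC^n$ with $|\operatorname{Im}u|<\rho$, define
\[
\Psi(\zeta,u)=\max\Big\{\phi(\zeta+u+a)-\frac\varepsilon\rho\operatorname{Re}\sum_j(u_j+a_j)^2:\ a\in\RR^n,\ |a+\operatorname{Re}u|\le2\rho\Big\}.
\]
Because $\phi$ is $\varepsilon$-Lipschitz in $\xi$, the maximum is attained with $|a+\operatorname{Re}u|\le\rho$. So, locally in $u$, it can be taken over a fixed compact set of values of $a$. Thus $\Psi$ is continuous and psh. It does not depend on $\operatorname{Re}u$, and
\[
0\le\Psi(\zeta,ih)-\phi(\zeta+ih)\le2\varepsilon\rho .
\]
Kiselman's minimum principle \cite{kiselman} states that, for a psh function on the product of a ball and a convex tube which is independent of $\operatorname{Re}u$, the infimum over $u$ is psh. Hence $\psi(\zeta)=\inf_u\Psi(\zeta,u)$ is psh. It is Lipschitz, and $\underline\phi\le\psi\le\underline\phi+2\varepsilon\rho$. Put
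\[
G=2+\frac{\phi-\psi}{\varepsilon\rho},\qquad\text{so that}\qquad
0\le\frac{\phi-\underline\phi}{\varepsilon\rho}\le G\le2+\frac{\phi-\underline\phi}{\varepsilon\rho}.
\]
Since $\nabla_\eta\phi(\zeta_0)=0$, we have $G(\zeta_0)\le3$ for small $\rho$.

\emph{Step 2: an auxiliary function.} Let $\alpha=1/(520L^5\varepsilon)$ and
\[
H=G+\alpha\phi^2+3LR\,v+|\xi|^2-2|\eta|^2 .
\]
On $|\zeta|\le R$ we have $3LRv\ge3|\eta|^2$, so $H\ge G+\alpha\phi^2+|\zeta|^2$. Also $H(\zeta_0)\le3L^2R+1\le64L^4$. A minimum point $\zeta_*=\xi_*+i\eta_*$ of $H$ on this ball therefore satisfies
\begin{equation}\label{eq:star}
G(\zeta_*)\le64L^4,\qquad\alpha\phi(\zeta_*)^2\le64L^4,\qquad|\zeta_*|\le R/2 .
\end{equation}

\emph{Step 3: the minimum point satisfies $|\eta_*|\le\rho$.} Otherwise the closed ball $B$ with center $\zeta_*$ and radius $\rho$ does not meet $\RR^n$. Put $t=\phi-\phi(\zeta_*)$. By \eqref{eq:star} and the two Lipschitz bounds,
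\[
-t_1\le t\le t_2\ \text{ on }B,\qquad t_1=65L^4\varepsilon\rho,\quad t_2=2L\rho .
\]
Hence $\alpha(t^2-(t_2-t_1)t)\le\alpha t_1t_2=\rho^2/4$ on $B$. The function
\[
\tilde H=H-H(\zeta_*)-\alpha\big(t^2-(t_2-t_1)t\big)+\tfrac12|\zeta-\zeta_*|^2
\]
therefore vanishes at $\zeta_*$ and is at least $\rho^2/4$ on $\partial B$.

In $\tilde H$ the terms quadratic in $\phi$ cancel, and $|\xi|^2-2|\eta|^2+\frac12|\zeta-\zeta_*|^2$ is pluriharmonic. Consequently
\[
\tilde H=\beta v-\frac\psi{\varepsilon\rho}+(\text{a pluriharmonic function}),\qquad
\beta=\frac1{\varepsilon\rho}+3LR+\alpha\big(2\phi(\zeta_*)+t_2-t_1\big),
\]
and $\beta>0$ for small $\rho$. The psh function $\beta v-\tilde H+\rho^2/4$ lies below $\beta v$ on $\partial B$. By maximality it does so on $B$. This contradicts $\tilde H(\zeta_*)=0$.

Thus $|\eta_*|\le\rho$, and \eqref{eq:star} gives $|b|\le|\phi(\zeta_*)|+2L\rho\le8L^2\alpha^{-1/2}+2L\rho$. Let $\rho\to0$.
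\end{proof}

The second lemma is a form of the usual $\bar\partial$ construction of polynomials. We include the proof because $X$ may be singular away from $Z$, and the degree must be controlled up to an additive constant.

\begin{lemma}\label{lem:dbar}
Under Assumption \ref{ass:alg} there are $r_0,C>0$ with the following property. Let $\tau\ge1$, and let $u$ be a smooth function on $X_{\rm reg}$ supported within distance $r_0$ of some point of $Z$. Then there is a polynomial $\tilde Q$ of degree at most $\tau+C$ such that
\[
\sup_Z|\tilde Q-u|\le C\tau^nB,\qquad B=\sup\big(|\bar\partial u|\,e^{-\tau V}\big).
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat functions supported in a small neighborhood of a fixed point $a\in Z$.

\emph{Step 1: a projection.} Choose generic linear coordinates $z=(z',z'')\in\CC^n\times\CC^{p-n}$. Then $|z|\le C(1+|z'|)$ on $X$, and $\pi(z)=z'$ is a finite map on $X$ which is biholomorphic near $a$. Outside an algebraic hypersurface $\Delta\subset\CC^n$ it is an unramified covering, with $e$ sheets say. The set $X^\circ=X\setminus\pi^{-1}(\Delta)$ is a Stein manifold. Let $dm$ be the pullback of Lebesgue measure to $X^\circ$.

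Choose $p-n$ polynomials vanishing on $X$ whose Jacobian determinant $J_1$ with respect to $z''$ is nonzero at $a$. By Cramer's rule, tangent vectors to $X$ satisfy $|J_1||dz''|\le C|dz'|$ near $Z$. So the Euclidean volume of $X$ satisfies
\begin{equation}\label{eq:volume}
|J_1|^{2n}\,d{\rm vol}\le C\,dm\qquad\text{near }Z.
\end{equation}

\emph{Step 2: a criterion for polynomials.} Choose a linear form $\ell$ which is injective on $\pi^{-1}(\pi(a))$. For $z\in X^\circ$ let $z=z_1,z_2,\dots,z_e$ be the points of its fiber, and put $J_2(z)=\prod_{j\ge2}(\ell(z)-\ell(z_j))$. Let $h$ be holomorphic on $X^\circ$ with
\begin{equation}\label{eq:growth}
\int|h|^2(1+|z'|^2)^{-\tau-2}dm<\infty .
\end{equation}
We claim that $J_2h$ is a polynomial of degree at most $\tau+2e$. The coefficients in $t$ of
\[
\sum_{i=1}^eh(z_i)\prod_{j\ne i}\big(t-\ell(z_j)\big)
\]
are holomorphic functions of $z'\notin\Delta$, square integrable against $(1+|z'|^2)^{-\tau-e-1}$. They therefore extend across $\Delta$ and are polynomials of degree at most $\tau+e+1$. Setting $t=\ell(z)$ proves the claim.

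The same argument with $h=1$ and a fixed large $\tau$ shows that $J_2$ is a polynomial. As $z\to a$, the other points of the fiber approach $\pi^{-1}(\pi(a))\setminus\{a\}$, so $J_2(a)\ne0$. Put $J=J_1^nJ_2$. We may assume that $|J|\ge c$ on the support of $u$.

\emph{Step 3: the correction.} H\"ormander's estimate \cite[Theorem 4.4.2]{hormander} holds on the Stein Riemann domain $X^\circ$ with its flat metric \cite[Chapter VIII, Section 6]{demailly}. For a psh weight $\varphi$ and a $\bar\partial$-closed $(0,1)$-form $\sigma$, it gives a solution of $\bar\partial v=\sigma$ with
\[
\int|v|^2e^{-\varphi}(1+|z'|^2)^{-2}dm\le\int|\sigma|^2e^{-\varphi}dm .
\]
Take $\varphi=2\tau V^*$ and $\sigma=\bar\partial(u/J)$. The right side is then at most $CB^2$. By (F3), the holomorphic function $h=u/J-v$ satisfies \eqref{eq:growth}. So $\tilde Q=Jh$ is a polynomial of degree at most $\tau+C$.

Put $F=u-\tilde Q$, which equals $Jv$ on $X^\circ$. On a coordinate ball $\mathcal B$ of radius $c/\tau$ centered at a point $y\in Z$, we have $\tau V\le C$ by Lemma \ref{lem:V}. With \eqref{eq:volume}, this gives $\|F\|_{L^2(\mathcal B)}\le CB$ and $\sup_{\mathcal B}|\bar\partial F|\le CB$. The standard interior estimate for $\bar\partial$ now yields
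\[
|F(y)|\le C\Big(\tau^n\|F\|_{L^2(\mathcal B)}+\tau^{-1}\sup_{\mathcal B}|\bar\partial F|\Big)\le C\tau^nB.\qedhere
\]
\end{proof}

\end{document}
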